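\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

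\title{A Short Proof of Correctness for Affine Subspace Clustering\\
With and Without the Affine Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-expressive clustering methods can be run on data from affine subspaces with
or without the constraint that the coefficients sum to one. You, Li, Robinson and
Vidal proved that for $n$ random affine subspaces of dimensions $d_1,\dots,d_n$
in $\RR^D$, the constrained version is almost surely subspace-preserving when
$D\ge\sum_\ell d_\ell+n-1$, and the unconstrained version when
$D\ge\sum_\ell d_\ell+n$. This paper gives a self-contained proof of their
theorem in about one page. We write the data in terms of the random vectors that
generate the subspaces and cancel these vectors from the constraints. What
remains, in both versions, is the same block diagonal system. The proof uses no
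notion of independence for subspaces and no earlier clustering guarantee. It also
shows that from the second threshold on, the two versions have identical feasible
sets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many data sets in computer vision consist of several groups, each lying near a
subspace of small dimension. Subspace clustering aims to recover the groups
without labels. A widely used approach \cite{EV09} arranges the data as
$\X=[\x_1,\dots,\x_N]\in\RR^{D\times N}$, chooses a regularizer $f$ on a set
$\Omega\subseteq\RR^{N\times N}$, and solves
\begin{equation}\label{eq:linear}
\min_{\C} f(\C)\quad\text{s.t.}\quad \X=\X\C,\ \ \C\in\Omega.
\end{equation}
Typical regularizers are the $\ell_1$ norm \cite{EV09} and the Frobenius norm
\cite{Lu12}. A solution $\C=[c_{ij}]$ is \emph{subspace-preserving} if $\x_i$ and
$\x_j$ lie in a common one of the subspaces whenever $c_{ij}\neq0$.

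\myparagraph{Affine subspace clustering.}
When the subspaces are affine, as they are for trajectories of rigidly moving
objects, it is natural to allow only affine combinations and solve
\begin{equation}\label{eq:affine}
\min_{\C} f(\C)\quad\text{s.t.}\quad \X=\X\C,\ \ \one^\top=\one^\top\C,\ \
\C\in\Omega,
\end{equation}
where $\one$ is the all-ones vector. For the $\ell_1$ norm, correctness conditions
for \eqref{eq:affine} appear in \cite{EV09,Li18}. You, Li, Robinson and Vidal
\cite{You19} treated both formulations for a broad class of regularizers. Their
main theorem says that for random affine subspaces both are correct once $D$ is
large enough, with thresholds that differ by one.

\myparagraph{Is the geometry of the subspaces needed?}
The proof in \cite{You19} is a chain of reductions. It passes from random vectors
to affinely independent points, then to affinely independent subspaces, and then,
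by a separate argument for each formulation, to independent linear subspaces. At
that point it invokes a theorem of Lu et al.\ \cite{Lu12}. None of these
intermediate objects occurs in the statement, which suggests a question:
\begin{quote}\em
Can the correctness of \eqref{eq:linear} and \eqref{eq:affine} be read off
directly from the vectors that generate the subspaces?
\end{quote}

\myparagraph{Contributions.}
We show that it can. Write $\X=\W\B$, where $\W$ holds the generating vectors and
the coefficient matrix $\B$ is block diagonal by construction. In high dimension,
$\W$ can almost surely be cancelled, and the equality constraints of either
problem become $\B=\B\C$. This equation survives the deletion of the off-diagonal
blocks of $\C$, so a minimizer has none. Two short lemmas make this precise and
give the theorem of \cite{You19} with its original hypotheses and thresholds
(Theorem~\ref{thm:main}).

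The tools are classical. The factorization is that of Costeira and Kanade
\cite{CK98}, and the deletion of off-diagonal blocks comes from \cite{EV09,Lu12}.
Our contribution is the observation that, applied to the generating vectors
themselves, they make the reductions unnecessary. Proofs of the lemmas are in
Appendix~\ref{sec:proofs}, and Appendix~\ref{sec:comparison} compares the argument
with earlier ones.

\section{Background}
\label{sec:background}

We recall the class of regularizers (Section~\ref{sec:ebd}) and fix coordinates
for the data (Section~\ref{sec:generators}).

\subsection{Enforced block diagonal conditions}
\label{sec:ebd}

The following conditions are due to Lu et al.\ \cite{Lu12}. We use the version
adopted in \cite{You19}.

\begin{definition}[EBD conditions]
A function $f:\Omega\to\RR$ satisfies the enforced block diagonal (EBD) conditions
if every $\C\in\Omega$ has these two properties.
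\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*,itemsep=0.1em]
\item\label{E1} For each permutation matrix $\Pm$, the matrix $\Pm^\top\C\Pm$ is
in $\Omega$ and $f(\Pm^\top\C\Pm)=f(\C)$.
\item\label{E2} For each partition
$\C=\left[\begin{smallmatrix}\C_1&\C_3\\ \C_4&\C_2\end{smallmatrix}\right]$ with
square diagonal blocks, the matrix $\C'=\diag(\C_1,\C_2)$ is in $\Omega$, and
$f(\C')<f(\C)$ unless $\C'=\C$.
\end{enumerate}
\end{definition}

\subsection{Affine subspaces and their generators}
\label{sec:generators}

Let the columns of $\X$ lie in the union of the affine subspaces
\begin{equation}\label{eq:subspaces}
\cA_\ell=\w_{0,\ell}+\spann\{\w_{1,\ell},\dots,\w_{d_\ell,\ell}\}\subseteq\RR^D,
\qquad \ell=1,\dots,n.
\end{equation}
We call $\w_{0,\ell},\dots,\w_{d_\ell,\ell}$ the \emph{generators} of $\cA_\ell$,
and $\w_{0,\ell}$ its \emph{offset}. The total number of generators is
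\[
m=\sum_{\ell=1}^n d_\ell+n.
\]
List them subspace by subspace, each offset first, as the columns of
$\W=[\w_1,\dots,\w_m]$. Let $\e\in\{0,1\}^m$ mark the positions of the offsets.
In particular, $e_1=1$.

Give each point $\x_j$ a \emph{label} $\ell$ such that $\x_j\in\cA_\ell$. By
\eqref{eq:subspaces}, $\x_j$ is a combination of the generators of $\cA_\ell$ in
which the offset has coefficient $1$. Pad such a list of coefficients with zeros
to form column $j$ of a matrix $\B\in\RR^{m\times N}$. Then
\begin{equation}\label{eq:factor}
\X=\W\B\qquad\text{and}\qquad \one^\top=\e^\top\B,
\end{equation}
and $\B$ is block diagonal once the points are sorted by label. This holds for any
arrangement of the subspaces and any data.

\section{Affine Subspace Clustering Under a Cancellation Condition}
\label{sec:deterministic}

\subsection{Both formulations at once}

To cancel the left factors in \eqref{eq:factor} we use one of two conditions, the
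first for the affine formulation and the second for the linear one:
\begin{align}
\W\z=\zero\ \text{ and }\ \e^\top\z=0\quad&\Longrightarrow\quad\z=\zero,
\tag{A}\label{A}\\
\W\z=\zero\quad&\Longrightarrow\quad\z=\zero. \tag{L}\label{L}
\end{align}

\begin{lemma}\label{lem:cancel}
Consider problem \eqref{eq:affine} under condition \eqref{A}, or problem
\eqref{eq:linear} under condition \eqref{L}. The feasible set is
$\{\C\in\Omega:\B=\B\C\}$. If $f$ satisfies the EBD conditions, every solution is
subspace-preserving.
\end{lemma}

\subsection{Comparison and discussion}
\label{sec:discussion}

This subsection is not needed for Theorem~\ref{thm:main}. Since \eqref{L} implies
\eqref{A}, the two problems have the same feasible set under \eqref{L}. The affine
constraint is then redundant, whatever $f$ and $\Omega$ may be.

Lemma~\ref{lem:cancel} also contains the deterministic guarantees of \cite{You19}.
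Following \cite{Li18}, call the subspaces \emph{affinely independent} if the
affine hull $\aff(\cup_\ell\cA_\ell)$ has dimension $\sum_\ell\dim\cA_\ell+n-1$.

\begin{proposition}\label{prop:geometry}
Choose the generators so that $d_\ell=\dim\cA_\ell$ for all $\ell$. Then \eqref{A}
holds if and only if the subspaces are affinely independent, and \eqref{L} holds
if and only if, in addition, $\zero\notin\aff(\cup_\ell\cA_\ell)$.
\end{proposition}

With these descriptions of \eqref{A} and \eqref{L}, the two cases of
Lemma~\ref{lem:cancel} give Theorems~2 and~3 of \cite{You19}.

\section{Affine Subspace Clustering Under the Random Model}
\label{sec:random}

\begin{definition}[Random affine subspace model \cite{You19}]\label{def:model}
Fix integers $0\le d_\ell<D$ for $\ell=1,\dots,n$. In the random model the
subspaces are given by \eqref{eq:subspaces}, with the $m$ generators independent
and uniform on the unit sphere of $\RR^D$.
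\end{definition}

Conditions \eqref{A} and \eqref{L} concern exactly the vectors that the model
samples, so they can be checked one vector at a time.

\begin{lemma}\label{lem:random}
In the random model with $D\ge2$, condition \eqref{A} holds almost surely if
$D\ge m-1$, and condition \eqref{L} holds almost surely if $D\ge m$.
\end{lemma}

The two lemmas yield the main result.

\begin{theorem}[{\cite[Theorem 4]{You19}}]\label{thm:main}
Draw $\cA_1,\dots,\cA_n$ as in Definition~\ref{def:model}. With probability $1$,
the following hold for every matrix $\X$ with columns in $\cup_\ell\cA_\ell$ and
every $f$ satisfying the EBD conditions.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item When $D\ge\sum_{\ell=1}^n d_\ell+n-1$, all solutions of \eqref{eq:affine}
are subspace-preserving.
\item When $D\ge\sum_{\ell=1}^n d_\ell+n$, all solutions of \eqref{eq:linear} are
subspace-preserving.
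\end{enumerate}
\end{theorem}

\begin{proof}
For $D\ge2$, combine Lemmas~\ref{lem:cancel} and~\ref{lem:random}, noting that
\eqref{A} and \eqref{L} do not involve $\X$ or $f$. For $D=1$, there are at most
two subspaces, each equal to $\{1\}$ or $\{-1\}$. If they are all equal, every
matrix is subspace-preserving. Otherwise we are in case (i) with $\W=\pm[1,-1]$
and $\e^\top=[1,1]$, so \eqref{A} holds and Lemma~\ref{lem:cancel} applies.
\end{proof}

\section{Conclusion}

Written in terms of the generators, the linear and affine formulations reduce to
the single block diagonal system $\B=\B\C$. The reduction cancels $m$ generators,
for which \eqref{eq:linear} supplies $D$ equations per data point and
\eqref{eq:affine} supplies $D+1$. This accounts for both thresholds in the theorem
of You et al. It also sharpens their conclusion: in the random model with
$D\ge m$, the affine constraint almost surely follows from the other constraints.

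\appendix

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:proof-cancel} and~\ref{sec:proof-random} complete the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:proof-geometry} serves only the
discussion in Section~\ref{sec:discussion}.

\subsection{Proof of Lemma~\ref{lem:cancel}}
\label{sec:proof-cancel}

\begin{proof}
Put $\Z=\B-\B\C$. By \eqref{eq:factor},
\[
\X-\X\C=\W\Z\qquad\text{and}\qquad\one^\top-\one^\top\C=\e^\top\Z.
\]
Applying \eqref{A} or \eqref{L} to each column of $\Z$, we see that the equality
constraints of the corresponding problem hold exactly when $\Z=\zero$.

Now let $\C$ be a solution, and let $\x_i$ and $\x_j$ have different labels. By
\ref{E1} we may reorder the data so that the points with the label of $\x_j$ come
first. Move the rows of $\B$ that belong to this label to the top, which does not
affect the equation $\B=\B\C$. The equation then reads
\[
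\begin{bmatrix}\B_1&\zero\\ \zero&\B_2\end{bmatrix}
=\begin{bmatrix}\B_1&\zero\\ \zero&\B_2\end{bmatrix}
\begin{bmatrix}\C_1&\C_3\\ \C_4&\C_2\end{bmatrix}
=\begin{bmatrix}\B_1\C_1&\B_1\C_3\\ \B_2\C_4&\B_2\C_2\end{bmatrix}.
\]
It remains true when $\C_3$ and $\C_4$ are replaced by zero. By \ref{E2}, the
resulting matrix is feasible, and it is strictly better than $\C$ unless it equals
$\C$. Hence $\C_3$ and $\C_4$ vanish, and in particular $c_{ij}=0$.%
\footnote{The same proof covers the data-dependent regularizers $f(\C,\X)$ of
\cite{Lu18}, for which \ref{E1} reads $f(\Pm^\top\C\Pm,\X\Pm)=f(\C,\X)$. If the
solution is unique, the weak inequality $f(\C')\le f(\C)$ suffices in \ref{E2};
this is how \cite{Lu18} treats the nuclear norm.}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:random}}
\label{sec:proof-random}

\begin{proof}
Suppose that $\W\z=\zero$ with $\z\neq\zero$, and scale $\z$ so that its last
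nonzero entry is $z_k=-1$. Then $\w_k=\sum_{i<k}z_i\w_i$ lies in
\[
\cS_k=\spann\{\w_1,\dots,\w_{k-1}\},
\]
which has dimension at most $m-1$. If also $\e^\top\z=0$, then $k\ge2$ because
$e_1=1$, and $\w_k$ lies in
\[
\cF_k=\Big\{\sum_{i<k}t_i\w_i\ :\ \sum_{i<k}t_ie_i=e_k\Big\}.
\]
Here the equation determines $t_1$ from the other $k-2$ coefficients, so $\cF_k$
is an affine subspace of dimension at most $m-2$.

Thus, under the stated bound on $D$, failure of either condition puts some $\w_k$
in a proper affine subspace of $\RR^D$ that is determined by
$\w_1,\dots,\w_{k-1}$. For $D\ge2$, a proper affine subspace meets the unit sphere
in a set of surface measure zero. Since $\w_k$ is independent of the earlier
vectors, the event has probability zero for each $k$, and there are at most $m$
values of $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:geometry}}
\label{sec:proof-geometry}

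\begin{proof}
Let $\cH=\{\z\in\RR^m:\e^\top\z=1\}$, and let $\cH_\ell$ consist of the vectors in
$\cH$ supported on the positions of the generators of $\cA_\ell$. Then
$\cA_\ell=\W\cH_\ell$. Each $\cH_\ell$ spans its block of coordinates, so any
$\z\in\cH$ is a linear combination of vectors in $\cup_\ell\cH_\ell$. Applying
$\e^\top$ shows that the coefficients sum to one. Therefore
$\aff(\cup_\ell\cH_\ell)=\cH$ and $\aff(\cup_\ell\cA_\ell)=\W\cH$.

The set $\W\cH$ has dimension $m-1$ exactly when $\W$ is injective on
$\{\z:\e^\top\z=0\}$, which is \eqref{A}. It misses the origin exactly when no
$\z\in\ker\W$ has $\e^\top\z\neq0$. The two properties together say that
$\ker\W=\{\zero\}$, which is \eqref{L}.
\end{proof}

\section{Comparison with Existing Proofs}
\label{sec:comparison}

\subsection{Comparison with proofs for affine subspaces}

The only earlier proof of Theorem~\ref{thm:main} that we know is the one in
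\cite{You19}. In the numbering of its arXiv version, it has four parts.
\begin{itemize}[leftmargin=*,itemsep=0.1em]
\item Lemmas 6 and 7 replace the generators by the points $\w_{0,\ell}$ and
$\w_{0,\ell}+\w_{i,\ell}$, take as known that these dependent random points are in
general position, and compute the dimensions of their hulls and spans. Our
Lemma~\ref{lem:random} works with the independent generators and proves the
general position statement that it needs.
\item Lemmas 1, 3 and 5, supported by Lemmas 8--10, convert affine independence
into linear independence for two families of subspaces, one in $\RR^{D+1}$ and one
in $\RR^D$. This part has no counterpart in our proof of Theorem~\ref{thm:main}.
\item Lemmas 2 and 4 and Theorems 2 and 3 reduce the two formulations, separately,
to linear subspace clustering. Here one cancellation handles both.
\item The linear case is quoted from \cite{Lu12}. Here it is replaced by the block
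multiplication in Section~\ref{sec:proof-cancel}.
\end{itemize}
The lemmas of \cite{You19} have the further purpose of interpreting the
correctness conditions geometrically. Proposition~\ref{prop:geometry} recovers
that interpretation after the fact.%
\footnote{Lemma 6 of \cite{You19}, which asserts almost sure affine independence
for $D\ge m-1$, needs the exception $D=1$, $n=2$: the two subspaces then coincide
with probability $1/2$. This is why we treat $D=1$ separately. The theorem is
unaffected, since all points lie in a common subspace when the two coincide.}

Condition \eqref{A} says that $\W$ becomes injective when the row $\e^\top$ is
appended, so it is a matrix form of the homogeneous-coordinate condition of
Elhamifar and Vidal \cite{EV09}. Li, You and Vidal \cite[Theorem IV.1]{Li18} argue
directly in $\RR^D$, through a lemma on affinely disjoint subspaces and a case
distinction. Both of these results concern \eqref{eq:affine} with the $\ell_1$
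norm and a deterministic hypothesis.

\subsection{Comparison with proofs for linear subspaces}

Lu et al.\ \cite[Theorem 2]{Lu12}, \cite[Theorems 1 and 3]{Lu18} compare a solution
with its block diagonal part, and the last step of Section~\ref{sec:proof-cancel}
is theirs. They obtain feasibility of that part from the fact that each subspace
meets the sum of the others trivially. After cancellation, feasibility is visible
from the zero pattern of $\B$.

Block diagonal coordinates with respect to subspace bases appear in the motion and
shape factorization of Costeira and Kanade \cite{CK98}, whose shape interaction
matrix does not depend on the motion factor, and in \cite[Theorem 1]{Lu12}. The
related fact that a change of representation makes independent subspaces
orthogonal is reviewed in \cite{Ji15}. Finally, revealing random vectors one at a
time, as in Section~\ref{sec:proof-random}, is the standard way to show that a
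random matrix has full rank.

\end{document}
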